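\documentclass[10pt,reqno]{amsart}
\usepackage[a4paper,total={6.5in,8.8in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{problem}{Problem}
\renewcommand{\div}{\operatorname{div}}
\newcommand{\T}{\mathbb T^d}
\newcommand{\R}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\cW}{\mathcal W}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\sH}{\mathsf H}
\newcommand{\bk}{\mathbf k}
\newcommand{\ol}{\overline}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title[A minimax optimal flow for inverse mean field games]{A globally convergent flow for inverse mean field games that attains the minimax rate}
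\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Inverse problems for mean field games (MFGs) are usually treated by nonconvex least squares, with no guarantee that the computed coefficient is close to the true one. We show that the spatial cost $V$ of a time-dependent MFG can instead be recovered by solving one monotone system. The data are $n$ noisy point values of the density in one region, and of $V$ in a second, possibly empty, region; together the regions cover the torus. We extend the Hessian--Riemannian flow (HRF) so that it evolves the cost along with the state. Assume Lions' monotonicity condition, which allows congestion and non-potential games, and assume that the true equilibrium is regular and positive. Then, with probability tending to one, the flow converges from every initial state, and it recovers $V\in C^\beta$, $\beta>\max\{1,d/2\}$, with $L^2$ error of order
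\[
\max\bigl\{n^{-\beta/(2\beta+d)},\ (\nu^4/n)^{\beta/(2\beta+d+4)}\bigr\},
\]
uniformly in the viscosity $\nu\in[0,1]$. An explicit version reaches this accuracy in polynomial time. For $\beta\ge d/2+7$, we prove a matching lower bound near every smooth positive equilibrium of every such game. In the same range, if $\nu>0$ and the two regions miss a ball, no estimator has an algebraic rate.
\end{abstract}

\maketitle

\noindent\textbf{Keywords:} mean field games, inverse problems, monotone flows, global convergence, minimax rates

\section{Introduction}

In this paper, we construct a flow that recovers the spatial cost of a time-dependent mean field game (MFG) from noisy partial data, converges from any initial guess, and attains the best possible statistical rate. MFGs, due to Lasry and Lions \cite{LL} and to Huang, Malham\'e and Caines \cite{HMC}, model equilibria among many small agents. In applications, one can often measure where the agents are, and one wants to infer the costs that put them there.

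We normalize the time horizon to one and consider, on $Q:=\T\times(0,1)$, the system
\begin{equation}\label{eq:mfg}
\begin{cases}
-\partial_tu-\nu\Delta u+H(x,Du,m)=V(x),\\
\partial_tm-\nu\Delta m-\div\bigl(mD_pH(x,Du,m)\bigr)=0,\\
m(\cdot,0)=m_0,\qquad u(\cdot,1)=u_T.
\end{cases}
\end{equation}
The Hamilton--Jacobi--Bellman (HJB) equation determines the value function $u$, and the Fokker--Planck (FP) equation determines the probability density $m$. The viscosity $\nu\in[0,1]$ may vanish. The choice $H=H_0(x,p)-f(m)$ gives the usual local coupling, while Hamiltonians that do not split in this way model congestion.

Yan, Yang and Zhang \cite{YYZ} recently studied both the forward and the inverse problem. For the forward problem with separable $H$, they constructed a Hessian--Riemannian flow (HRF) for the discretized system and used monotonicity to prove global convergence. For the inverse problem, they fitted $V$ to noisy observations of $m$ and $V$ by bilevel least squares, with one forward solve per outer step. The outer problem is not convex, and their results for it are formulas for the gradient and for the Gauss--Newton step. This leaves three questions. Can the inverse problem also be solved from an arbitrary initial guess? How accurately can $V$ be recovered from $n$ observations? Where must the observations be taken?

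Our starting point is that the unknown cost fits into the monotone structure of the forward problem. If $m_1,m_2$ are the equilibrium densities for two costs $V_1,V_2$, the Lasry--Lions computation gives
\begin{equation}\label{eq:LL}
\int_Q(V_1-V_2)(m_1-m_2)\,dx\,dt\le0 .
\end{equation}
This suggests raising the cost wherever the time-averaged density exceeds the observed one. Adding this rule to the HRF adds a skew-symmetric block to the MFG operator. The enlarged operator is therefore still monotone, and no outer loop or adjoint equation is needed. The main work is to show that its zero is close to the truth, at the optimal rate.

We prove the following results.
\begin{enumerate}
\item \emph{Global convergence with a recovery rate.} If the regions where $m$ and $V$ are observed cover $\T$, then with high probability the enlarged HRF converges from every initial state. Its limit recovers $V\in C^\beta$ with $L^2$ error at most a constant times
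\begin{equation}\label{eq:rate}
\varepsilon_n:=\max\Bigl\{n^{-\frac{\beta}{2\beta+d}},\ (\nu^4/n)^{\frac{\beta}{2\beta+d+4}}\Bigr\}.
\end{equation}
The constant does not depend on $\nu$ or on the mesh, and $H$ is subject to no growth condition (Theorem~\ref{thm:main}). An explicit iteration reaches the same accuracy in polynomially many steps (Theorem~\ref{thm:explicit}).
\item \emph{Optimality.} For $\beta\ge d/2+7$, no estimator improves on \eqref{eq:rate}, in $n$ or in $\nu$, near any smooth positive equilibrium, unless $V$ is observed on a dense set (Theorem~\ref{thm:lower}). If $\nu>0$ and some ball is left unobserved, no estimator has an algebraic rate (Theorem~\ref{thm:hole}).
\end{enumerate}
The two terms in \eqref{eq:rate} cross at $\nu=n^{-1/(2\beta+d)}$. Below this viscosity, observing the population gives the same rate as observing the cost itself. For fixed $\nu>0$, two derivatives are lost.

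\subsection{Related Work on Inverse Problems for MFGs and Monotone Methods}
Most numerical methods for inverse MFGs minimize a nonconvex misfit, either jointly in the state and the coefficient \cite{DLOY,GMYZ} or in bilevel form \cite{YXCL,YYZ,LCF}. Two iterative methods use measurements of the value function instead: policy iteration \cite{RST}, and the equilibrium correction iteration \cite{YLZ}, which updates the cost directly by a measurement residual. The closest global convergence result is the Carleman convexification of Klibanov, Li and Yang \cite{KLY}. It concerns second-order systems, works in a prescribed bounded set of smooth functions, and uses data on both $u$ and $m$. For uniqueness and stability theorems, see \cite{LMZ,ILY}.

On the statistical side, Liao, Fang, Yang and Tarokh \cite{LFYT} obtain parametric minimax rates for finite-state, entropy-regularized games from observed states and actions. Nickl, van de Geer and Wang \cite{NGW} prove rates for global minimizers of penalized least squares in PDE models. For fixed $\nu>0$, the exponent in \eqref{eq:rate} is the one they find for a Schr\"odinger potential. That model has an explicit inversion formula, which can be used to initialize or to replace the nonconvex computation \cite{NW,KSV}. To our knowledge, no earlier work gives the nonparametric minimax rate for \eqref{eq:mfg}, or an algorithm that attains it.

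Monotone flows for MFGs come from \cite{AFG}, and the HRF from \cite{GY,YYZ}. Our forward block and its Lyapunov function follow \cite{YYZ}. Treating an unknown potential as the multiplier of a density or moment constraint is classical in variational problems, such as density functional theory \cite{WY} and inverse reinforcement learning \cite{Z}. Juditsky and Nemirovski \cite{JN} replaced a nonconvex fit by a monotone variational inequality in generalized linear models. We also use ergodic averaging \cite{B}, mirror descent \cite{NY}, standard testing bounds \cite{Ts}, and Mandache's counting argument \cite{M}. The new ingredients are the error estimate of Proposition~\ref{prop:master} and the viscosity-uniform perturbation estimates of Lemmas~\ref{lem:linear} and~\ref{lem:pert}.

\subsection{Organization}
Section~\ref{sec:hrf} states the inverse problem, constructs the flow, and gives the convergence theorems. Section~\ref{sec:opt} contains the lower bounds, and Section~\ref{sec:concl} discusses what remains open. The proofs are in Appendix~\ref{app}.

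\section{HRFs for Inverse Problems in Time-Dependent MFGs}\label{sec:hrf}

We write $\ip\cdot\cdot$ and $\|\cdot\|_p$ for the inner product of $L^2(Q)$ and the norm of $L^p(Q)$. Functions on $\T$ are regarded as functions on $Q$ that do not depend on $t$.

\subsection{The Inverse Problem}
Our only hypothesis on $H$ is the strict form of Lions' uniqueness condition; see \cite{AP}.

\begin{assumption}[Monotone Hamiltonian]\label{ass:H}
The function $H$ is smooth on $\T\times\R^d\times(0,\infty)$, and at every point
\[
\begin{pmatrix}-2\partial_mH& m\,(\partial_mD_pH)^\top\\ m\,\partial_mD_pH&2mD_p^2H\end{pmatrix}
\quad\text{is positive definite.}
\]
\end{assumption}

This holds for $H_0(x,p)-f(m)$ when $D_p^2H_0>0$ and $f'>0$. It also holds for $|p+p_0|^2/(2m^\alpha)-f(m)$ when $0\le\alpha\le2$ and $f'>0$, which includes the congestion Hamiltonian tested in \cite{YYZ}. Under Assumption~\ref{ass:H}, system \eqref{eq:mfg} has at most one classical solution with $m>0$.

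Fix open sets $\omega_m,\omega_V\subset\T$ with $\omega_m\ne\emptyset$, and numbers $\sigma>0$, $R>1$ and $\beta>\max\{1,d/2\}$. Let $\cC(R)$ be the set of costs with $\|V\|_{C^\beta}\le R$ for which \eqref{eq:mfg} has a solution satisfying
\begin{equation}\label{eq:class}
m\ge1/R,\qquad |\partial_t^iD_x^jm|\le R,\qquad|\partial_t^iD_x^ju|\le R\qquad(2i+|j|\le4).
\end{equation}
Adding a constant to $V$ does not change $m$. Hence, when $\omega_V=\emptyset$, we also require $\int V=0$.

\begin{problem}[Recovery of the spatial cost]\label{prob}
Let $(H,\nu,m_0,u_T)$ be known, and let $V^*\in\cC(R)$ be unknown, with equilibrium $(m^*,u^*)$. We are given the following data, for $i=1,\dots,n$.
\begin{enumerate}
\item \textbf{Observations of $m^*$.} Points $(X_i,T_i)$, uniform on $\omega_m\times(0,1)$, and values $y_i=m^*(X_i,T_i)+\sigma g_i$.
\item \textbf{Observations of $V^*$,} if $\omega_V\neq\emptyset$. Points $X_i'$, uniform on $\omega_V$, and values $y_i'=V^*(X'_i)+\sigma g'_i$.
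\end{enumerate}
The $g_i,g_i'$ are standard Gaussian, and all points and noises are independent. The goal is to recover $V^*$, $m^*$ and $Du^*$.
\end{problem}

\begin{assumption}[Covering]\label{ass:cover}
We have $\omega_m\cup\omega_V=\T$.
\end{assumption}

The basic case is $\omega_m=\T$ and $\omega_V=\emptyset$, where only the density is observed. Unless stated otherwise, the constants $c,C,n_0$ depend only on $d,H,\beta,R,\sigma,\omega_m,\omega_V$ and the wavelet fixed below. In particular, they do not depend on $\nu$, $n$, $V^*$ or the mesh.

\subsection{Challenges in Constructing the HRF for the Inverse Problem}
Monotonicity alone does not give an error bound, for three reasons. First, the new block is skew-symmetric, so the flow has no dissipation in the direction of $V$. The error in $V$ must be extracted from the HJB equation. Second, the trial costs are noisy and initially arbitrary, and Assumption~\ref{ass:H} provides no regularity theory for their equilibria. All estimates must therefore use the regularity of the true equilibrium only. Third, a direct estimate of the approximation error loses a factor that grows with $\nu$. To remove this loss, we test the FP equation against a solution of the backward heat equation.

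\subsection{The HRF Method for the Inverse Problem}
We first discretize the cost. Let $N$ be the smallest power of two with $N^{2\beta+d}(1+\nu N)^4\ge n$, and set $\kappa:=1+\nu N$. Then $N\to\infty$ as $n\to\infty$, uniformly in $\nu$, and
\begin{equation}\label{eq:N}
cN^{2\beta+d}\kappa^4\le n\le N^{2\beta+d}\kappa^4,\qquad c\,\varepsilon_n\le N^{-\beta}\le C\varepsilon_n .
\end{equation}
Fix a compactly supported orthonormal Daubechies scaling function $\phi$ of smoothness greater than $\beta$. For $l\in(\mathbb Z/N\mathbb Z)^d$, let $\phi_l$ be the periodization of $N^{d/2}\prod_i\phi(Nx_i-l_i)$. Let $P_N$ be the orthogonal projection onto the span $\mathcal V_N$ of these functions. We use the following standard facts \cite[Ch.~2--3]{C}. The $\phi_l$ are orthonormal, their supports have diameter at most $C/N$, their span contains the constants, and $\sum_l\phi_l^2\le CN^d$. For $\psi\in\mathcal V_N$ and $p\in\{2,\infty\}$,
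\begin{equation}\label{eq:bern}
\|\psi\|_\infty\le CN^{d/2}\|\psi\|_2,\qquad\|D\psi\|_p\le CN\|\psi\|_p .
\end{equation}
Finally, for $z\in H^1(\T)$ and for the approximation error $b:=V^*-P_NV^*$,
\begin{equation}\label{eq:jack}
\|z-P_Nz\|_2\le CN^{-1}\|Dz\|_2,\qquad\|b\|_\infty+N^{-1}\|Db\|_\infty\le CN^{-\beta}.
\end{equation}

Let $I_V$ be the set of $l$ with $\operatorname{supp}\phi_l\subset\omega_V$, and let $I_m$ be its complement. By Assumption~\ref{ass:cover} and the Lebesgue number lemma, $\operatorname{supp}\phi_l\subset\omega_m$ for all $l\in I_m$ once $n\ge n_0$. We summarize the data by
\[
m^o:=\sum_{l\in I_m}\Bigl(\frac{|\omega_m|}n\sum_{i=1}^ny_i\phi_l(X_i)\Bigr)\phi_l,\qquad
V^o:=\sum_{l\in I_V}\Bigl(\frac{|\omega_V|}n\sum_{i=1}^ny'_i\phi_l(X'_i)\Bigr)\phi_l .
\]
We seek the cost in the form $V^o+W$ with $W\in\cW$, where
\[
\cW:=\operatorname{span}\{\phi_l:l\in I_m\}\ \text{ if }\omega_V\ne\emptyset,\qquad
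\cW:=\Bigl\{W\in\mathcal V_N:\int W=0\Bigr\}\ \text{ if }\omega_V=\emptyset .
\]
Let $\Pi$ be the orthogonal projection of $L^2(Q)$ onto $\cW$. It includes an average in time.

Next, we discretize the state. Let $h=1/K$ with $K\in\mathbb N$, and divide $Q$ into cubes of side $h$. A grid function is a function that is constant on each cube. Its slice on $(k-1)h<t<kh$ carries the index $k\in\{1,\dots,K\}$. We write $z_h$ for the cell averages of a function $z$. Let $D_h$ be the forward difference gradient in $x$, let $\div_h:=-D_h^*$, and let $\Delta_h:=\div_hD_h$. The feasible set is
\[
\cZ:=\Bigl\{Z=(M,U,W):\ M,U\text{ grid functions},\ M>0,\ \int_{\T}M_k=1,\ \int_{\T}U_k=0\ \ (1\le k\le K),\ W\in\cW\Bigr\}.
\]
As in \cite{YYZ}, the endpoint slices $M_0:=(m_0)_h$ and $U_{K+1}:=(u_T)_h$ are frozen. Define
\[
A_h(x,m,p):=\bigl(-H(x,p,m)+h\log m,\ mD_pH(x,p,m)\bigr),\qquad(a,j):=A_h(x,M,D_hU),
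\]
where $x$ is taken at the center of each cell. The small term $h\log m$ will keep the limiting density positive, so no upwinding is needed. The residual $F=(F^m,F^u,F^w)$ is
\begin{equation}\label{eq:F}
\begin{aligned}
F^m_k(Z)&:=\frac{U_{k+1}-U_k}h+\nu\Delta_hU_k+a_k+(V^o+W)_h,\\
F^u_k(Z)&:=\frac{M_k-M_{k-1}}h-\nu\Delta_hM_k-\div_hj_k,\\
F^w(Z)&:=\Pi(m^o-M).
\end{aligned}
\end{equation}
The HRF for Problem~\ref{prob} is the following ODE in the artificial time $s$:
\begin{equation}\label{eq:flow}
\dot M_k=-M_k\Bigl(F_k^m(Z)-\int_{\T}M_kF^m_k(Z)\Bigr),\qquad\dot U=-F^u(Z),\qquad\dot W=-F^w(Z).
\end{equation}
At a rest point, $F^u=0$, $F^w=0$, and each $F^m_k$ is constant in $x$. These constants can be removed by adding a constant to each $U_k$, as in \cite{YYZ}. Thus a rest point is a discrete equilibrium for the cost $V^o+W$ whose density has the observed moments. The Bregman divergence associated with \eqref{eq:flow} is
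\[
\cE(Z',Z):=\int_QM'\log\frac{M'}M+\frac12\|U-U'\|_2^2+\frac12\|W-W'\|_2^2\ \ge0 .
\]

\begin{proposition}[Monotonicity and global existence]\label{prop:mono}
Suppose that Assumption~\ref{ass:H} holds. For $Z,Z'\in\cZ$,
\begin{equation}\label{eq:mono}
\ip{F(Z)-F(Z')}{Z-Z'}=\ip{a-a'}{M-M'}+\ip{j-j'}{D_hU-D_hU'}\ge0,
\end{equation}
with equality only if $M=M'$ and $U=U'$. For every $Z(0)\in\cZ$, the solution of \eqref{eq:flow} exists and stays in $\cZ$ for all $s\ge0$, and
\begin{equation}\label{eq:breg}
\frac{d}{ds}\cE(Z',Z(s))=-\ip{F(Z(s))}{Z(s)-Z'} .
\end{equation}
\end{proposition}

We measure the quality of a state against the continuous problem, through
\[
\Err(Z):=\|V^o+W-V^*\|_2+\|M-m^*\|_1+\|D_hU-Du^*\|_1 .
\]

\begin{theorem}[Global convergence and recovery rate]\label{thm:main}
Suppose that Assumptions~\ref{ass:H} and~\ref{ass:cover} hold. Let $\nu\in[0,1]$, $V^*\in\cC(R)$ and $n\ge n_0$. There is an event of probability at least $1-CN^{-d}$ on which the following statements hold for every $h\le n^{-1/2}$.
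\begin{enumerate}
\item[(i)] The flow \eqref{eq:flow} has exactly one rest point $Z^\dagger\in\cZ$, and $Z(s)\to Z^\dagger$ as $s\to\infty$ for every $Z(0)\in\cZ$.
\item[(ii)] $\Err(Z^\dagger)\le C\varepsilon_n$.
\item[(iii)] For every $Z(0)\in\cZ$,
\[
\Err\Bigl(\frac1S\int_0^SZ(s)\,ds\Bigr)\le C\varepsilon_n\qquad\text{whenever}\quad S\ge n\bigl(1+\|\log M(0)\|_1+\|U(0)\|_2^2+\|W(0)\|_2^2\bigr).
\]
\end{enumerate}
\end{theorem}

Part (ii) concerns the solution of a finite monotone system, so it holds whichever solver computes that solution. The next result gives one solver with a bound on its cost. Put $|F|:=\|F^m\|_\infty+\|F^u\|_2+\|F^w\|_2$. Starting from $Z^0=(1,0,0)$, set $\tau_i:=h^{d+7}/(1+|F(Z^i)|)$ and
\begin{equation}\label{eq:iter}
M_k^{i+1}=\frac{M_k^ie^{-\tau_iF_k^m(Z^i)}}{\int_{\T}M_k^ie^{-\tau_iF^m_k(Z^i)}},\qquad
U^{i+1}=U^i-\tau_iF^u(Z^i),\qquad W^{i+1}=W^i-\tau_iF^w(Z^i).
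\end{equation}
Stop at the first $J$ for which $S:=\sum_{i<J}\tau_i\ge n$.

\begin{theorem}[Recovery in polynomial time]\label{thm:explicit}
In the setting of Theorem~\ref{thm:main}, let $h=1/\lceil\sqrt n\,\rceil$. On the same event, $J\le Cn^{d+7}$ and
\[
\Err\Bigl(\frac1S\sum_{i<J}\tau_iZ^i\Bigr)\le C\varepsilon_n .
\]
\end{theorem}

Each step evaluates $F$ once on a grid of $O(n^{(d+1)/2})$ cells and solves no equation. The step sizes do not require knowledge of $R$ or of any Lipschitz constant. We have not tried to optimize the exponent $d+7$.

\begin{remark}[Other data]
The method never uses the observation times $T_i$. Moreover, the proofs use the data only through the bound \eqref{eq:event} below. They therefore apply to any data, random or not, from which one can form $m^o$ and $V^o$ satisfying that bound.
\end{remark}

\section{Optimality of the Rate and of the Observation Regions}\label{sec:opt}

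In this section, an estimator $\widehat V$ is any measurable function of all the data in Problem~\ref{prob}, including the times $T_i$. This includes the global minimizer of any penalized least-squares objective. We write $\mathbb P_V$ for the law of the data when $V^*=V$.

\begin{assumption}[Smooth reference equilibrium]\label{ass:ref}
We have $\beta\ge d/2+7$, and $V_0\in\cC(R/2)$ has a smooth equilibrium $(m^0,u^0)$.
\end{assumption}

Constants in the next theorem may also depend on a bound for $\sup_t\|(m^0,u^0)(\cdot,t)\|_{C^{2d+7}}$, but not otherwise on $\nu$. For instance, if $H$ does not depend on $x$, then $m_0=1$, $u_T=0$ and $V_0=0$ give one reference equilibrium for all $\nu\in[0,1]$.

\begin{theorem}[Local minimax lower bound]\label{thm:lower}
Suppose that Assumptions~\ref{ass:H} and~\ref{ass:ref} hold and that $\omega_V$ is not dense in $\T$. Then, for $\nu\in[0,1]$ and $n\ge n_0$,
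\[
\inf_{\widehat V}\ \sup_{V\in\cC(R),\ \|V-V_0\|_\infty\le C\varepsilon_n}\mathbb P_V\bigl(\|\widehat V-V\|_2\ge c\,\varepsilon_n\bigr)\ge\frac12 .
\]
\end{theorem}

Thus replacing least squares by the monotone system \eqref{eq:F} costs at most a constant factor in worst-case accuracy. The last theorem shows that the covering assumption cannot be dropped by any method.

\begin{theorem}[No algebraic rate with an unobserved ball]\label{thm:hole}
Suppose that Assumptions~\ref{ass:H} and~\ref{ass:ref} hold, that $\nu>0$ is fixed, and that $\omega_m\cup\omega_V$ is not dense in $\T$. Then, for every $\epsilon>0$,
\[
\liminf_{n\to\infty}\ \inf_{\widehat V}\ \sup_{V\in\cC(R)}\mathbb P_V\bigl(\|\widehat V-V\|_2\ge n^{-\epsilon}\bigr)\ge\frac12 .
\]
\end{theorem}

\section{Conclusion}\label{sec:concl}

The monotonicity that makes the forward HRF globally convergent also solves the inverse problem for the spatial cost. One added linear equation turns the forward flow into an estimator that needs no initial guess and attains the minimax rate, uniformly down to zero viscosity.

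Several questions remain. Our analysis needs a regular true equilibrium with positive density, and a local coupling that is strictly monotone. It does not cover vacuum or purely nonlocal couplings. The resolution $N$ depends on $\beta$, and the lower bounds are proved only for $\beta\ge d/2+7$. Finally, we report no numerical experiments. The steps in \eqref{eq:iter} are chosen for the proof, and a practical code would probably use an implicit integrator.

\appendix
\section{Proofs of the Main Results}\label{app}

For a grid function $z$, define
\[
(Lz)_k:=\frac{z_{k+1}-z_k}h+\nu\Delta_hz_k\quad(z_{K+1}:=0),\qquad
(L^*z)_k:=\frac{z_{k-1}-z_k}h+\nu\Delta_hz_k\quad(z_0:=0).
\]
Summation by parts shows that $L^*$ is the adjoint of $L$.

\begin{proof}[Proof of Proposition~\ref{prop:mono}]
Let $\delta$ denote the difference between a quantity at $Z$ and at $Z'$. Since the endpoint slices are frozen,
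\begin{equation}\label{eq:diff}
\delta F^m=L\,\delta U+\delta a+(\delta W)_h,\qquad\delta F^u=-L^*\delta M-\div_h\delta j,\qquad\delta F^w=-\Pi\,\delta M .
\end{equation}
Pair these with $\delta M$, $\delta U$ and $\delta W$. The terms with $L$ cancel. The terms with $\delta W$ cancel as well, because $\ip{(\delta W)_h}{\delta M}=\ip{\delta W}{\delta M}=\ip{\delta W}{\Pi\delta M}$. This gives the identity in \eqref{eq:mono}. The symmetric part of the Jacobian of $A_h$ in $(m,p)$ is half the matrix in Assumption~\ref{ass:H} plus $\operatorname{diag}(h/m,0)$. Hence $A_h(x,\cdot)$ is strictly monotone on the convex set $(0,\infty)\times\R^d$. The inequality follows. Equality forces $\delta M=0$ and $D_h\delta U=0$, and then $\delta U=0$ because its slices have mean zero.

The set $\cZ$ is open in an affine space. The vector field in \eqref{eq:flow} is smooth on $\cZ$ and tangent to it, since the slices of $\dot M$ and of $F^u$ have mean zero. Differentiating $\cE$ and using $\int M_k'=1$ gives \eqref{eq:breg}. By \eqref{eq:mono} and $M\le h^{-d}$, the right side of \eqref{eq:breg} is at most $-\ip{F(Z')}{Z-Z'}\le C'(1+\cE(Z',Z))$, with $C'$ independent of $s$. The sublevel sets of $\cE(Z',\cdot)$ are compact in $\cZ$, so Gr\"onwall's inequality gives global existence.
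\end{proof}

\subsection*{Estimates for the upper bound}
We now work under the hypotheses of Theorem~\ref{thm:main}, enlarging $n_0$ when necessary. Set
\[
\eta:=N^{-\beta}/\kappa,\qquad e:=V^o-\sum_{l\in I_V}\ip{V^*}{\phi_l}\phi_l .
\]
By \eqref{eq:N},
\begin{equation}\label{eq:small}
h\le n^{-1/2}\le(N^d/n)^{1/2}\le C\eta/\kappa .
\end{equation}
In particular, $hN\le CN^{1-\beta}\to0$.

\begin{lemma}[Size of the noise]\label{lem:noise}
With probability at least $1-CN^{-d}$,
\begin{equation}\label{eq:event}
\|e\|_2+\|\Pi(m^o-m^*)\|_2\le C\eta/\kappa .
\end{equation}
\end{lemma}

\begin{proof}
The independent vectors $|\omega_m|\,y_i(\phi_l(X_i))_{l\in I_m}$ have mean $(\ip{m^*}{\phi_l})_{l\in I_m}$. Let $G_i$ be their centered versions, $\Sigma$ their covariance, and $G:=n^{-1}\sum_iG_i$. Then $\|\Pi(m^o-m^*)\|_2\le|G|$. Orthonormality gives $\Sigma\le(R^2+\sigma^2)I$, and $\sum_l\phi_l^2\le CN^d$ gives $\mathbb E|G_1|^4\le CN^{2d}$. Therefore $\mathbb E|G|^2\le CN^d/n$ and
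\[
\operatorname{Var}|G|^2=n^{-4}\bigl(n\operatorname{Var}|G_1|^2+2n(n-1)\operatorname{tr}\Sigma^2\bigr)\le CN^{2d}n^{-3}+CN^dn^{-2}\le CN^dn^{-2}.
\]
By Chebyshev's inequality, $|G|^2\le CN^d/n$ outside an event of probability $CN^{-d}$. The same argument applies to $e$. Now use \eqref{eq:small}.
\end{proof}

The rest of the upper bound is deterministic, on the event \eqref{eq:event}. We compare every state with the discretized truth $Z^\circ\in\cZ$, defined by
\[
M_k^\circ:=\bigl(m^*(\cdot,kh)\bigr)_h,\qquad
U_k^\circ:=\bigl(u^*(\cdot,(k-1)h)\bigr)_h-\int_{\T}u^*(\cdot,(k-1)h),\qquad W^\circ:=\Pi V^* .
\]
From now on, $\delta$ denotes the difference between a quantity at $Z$ and at $Z^\circ$, and
\[
\cE(Z):=\cE(Z^\circ,Z),\qquad\cD(Z):=\ip{\delta F}{\delta Z}=\ip{\delta a}{\delta M}+\ip{\delta j}{D_h\delta U}.
\]

\begin{lemma}[Consistency]\label{lem:cons}
We have $V^o+W^\circ=V^*-b+e$ and $\|M^\circ-m^*\|_\infty+\|D_hU^\circ-Du^*\|_\infty\le Ch$. Moreover,
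\begin{equation}\label{eq:cons}
F^m(Z^\circ)=(e-b)_h+\rho^m+\lambda(t),\qquad F^u(Z^\circ)=\rho^u,\qquad\|F^w(Z^\circ)\|_2\le C\eta/\kappa,
\end{equation}
where $\|\rho^m\|_\infty+\|\rho^u\|_\infty\le Ch$ and $|\lambda|\le C/h$. Finally,
\begin{equation}\label{eq:inj}
\|W\|_2\le C\|W_h-\gamma\|_2\qquad\text{for all }W\in\cW,\ \gamma\in\R .
\end{equation}
\end{lemma}

\begin{proof}
The first sentence follows from the definitions and \eqref{eq:class}. Cell averages are the values, at cell centers, of the convolution with the normalized indicator of a cube. By \eqref{eq:class} and Taylor's formula, the time differences and discrete Laplacians in \eqref{eq:F} are within $Ch$ of the corresponding derivatives of $(m^*,u^*)$, apart from the subtracted means, which produce $\lambda$. Also, $(M_k^\circ,D_hU_k^\circ)$ are the values at cell centers of a function within $Ch$ of $(m^*,Du^*)(\cdot,kh)$ in $C^1(\T)$. Since $m^*D_pH$ is bounded in $C^2(\T)$, it follows that $a^\circ$ and $\div_hj^\circ$ are within $Ch$ of $-H$ and $\div(m^*D_pH)$. Now \eqref{eq:mfg} and \eqref{eq:event} give \eqref{eq:cons}.

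For \eqref{eq:inj}, let $\chi=1$ if $\omega_V=\emptyset$. Otherwise, let $\chi$ be the normalized indicator of a fixed closed ball inside $\omega_V$. Then $\int\chi=1$, and $\int W\chi=0$ for all $W\in\cW$ once $n\ge n_0$. Hence $|\gamma|=|\int(W-\gamma)\chi|\le C\|W-\gamma\|_2$. By the Poincar\'e inequality on each cell and \eqref{eq:bern},
\[
\|W\|_2\le C\|W-\gamma\|_2\le C\|W_h-\gamma\|_2+ChN\|W\|_2 .
\]
The last term can be absorbed because $hN\to0$.
\end{proof}

The next lemma replaces both growth conditions on $H$ and regularity estimates for the trial states.

\begin{lemma}[The dissipation controls the nonlinear terms]\label{lem:diss}
For every $Z\in\cZ$ and $\psi\in L^\infty(Q)$,
\begin{equation}\label{eq:diss}
\int_Q\bigl(|\delta M|+|D_h\delta U|+|\delta a|+|\delta j|\bigr)|\psi|+|\ip{\delta U}\psi|\le C\bigl(\cD(Z)^{1/2}\|\psi\|_2+\cD(Z)\|\psi\|_\infty\bigr).
\end{equation}
\end{lemma}

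\begin{proof}
Fix a cell and write $A=A_h(x,\cdot)$, $\zeta=(M,D_hU)$ and $g=\delta A\cdot\delta\zeta$, so that $\cD=\int_Qg$. We claim that
\begin{equation}\label{eq:point}
|\delta\zeta|+|\delta A|\le C(g^{1/2}+g).
\end{equation}
We have $\zeta^\circ\in[1/R,R]\times[-R,R]^d$. By compactness, $A$ is Lipschitz and strongly monotone on the closed ball of radius $r_0:=1/(2R)$ about $\zeta^\circ$, with constants independent of $x$, $\zeta^\circ$ and $h$. This proves \eqref{eq:point} when $|\delta\zeta|\le r_0$.

If $|\delta\zeta|>r_0$, put $\zeta':=\zeta^\circ+r_0\delta\zeta/|\delta\zeta|$. Monotonicity gives $(A(\zeta)-A(\zeta'))\cdot\delta\zeta\ge0$, and hence
\[
g\ge(A(\zeta')-A(\zeta^\circ))\cdot\delta\zeta\ge c|\delta\zeta| .
\]
For $|y|=r_0$, the inequality $(A(\zeta)-A(\zeta^\circ+y))\cdot(\delta\zeta-y)\ge0$ gives
\[
\delta A\cdot y\le g+|A(\zeta^\circ+y)-A(\zeta^\circ)|\,|\delta\zeta-y|\le g+C|\delta\zeta|\le Cg .
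\]
Maximizing over $y$ proves \eqref{eq:point}. The Cauchy--Schwarz inequality now bounds the integral in \eqref{eq:diss}.

The slices of $\delta U$ have mean zero. In the remaining term, we may therefore assume that $\psi$ is a grid function whose slices have mean zero. Let $E_i$ denote averaging over $x_1,\dots,x_i$. Then $\psi=\sum_{i=1}^d(E_{i-1}-E_i)\psi$, and the $i$-th summand has mean zero in $x_i$. Its discrete primitive $G_i$ in $x_i$ is thus periodic. We obtain $\psi=\div_hG$ with $\|G\|_p\le C\|\psi\|_p$ for $p=2,\infty$. Since $\ip{\delta U}\psi=-\ip{D_h\delta U}G$, the bound already proved applies.
\end{proof}

The following estimate is the core of the argument. We state it for a general average of states, so that it covers both the flow and the iteration.

\begin{proposition}[Error of an averaged state]\label{prop:master}
Let a bar denote the average with respect to a compactly supported probability measure on $\cZ$. Suppose that $Z^\pm\in\cZ$, $S>0$ and $\Gamma\ge0$ satisfy
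\begin{gather}
S\,\ol{F^m}=\log M^--\log M^++(\text{a function of }t),\qquad S\,\ol{F^u}=U^--U^+,\label{eq:ha}\\
\cE(Z^+)+S\,\ol{\ip{F(Z)}{\delta Z}}\le\cE(Z^-)+\tfrac12S\,\ol\cD+\Gamma .\label{eq:hb}
\end{gather}
Then, with $\Lambda:=(1+\cE(Z^-)+\Gamma)/S$,
\begin{equation}\label{eq:master}
\frac{\cE(Z^+)}S+\ol\cD\le C(\eta^2+\Lambda),\qquad\Err(\ol Z)\le C\kappa\bigl(\eta+\Lambda^{1/2}+N^{d/2}\Lambda\bigr).
\end{equation}
In particular, $\Err(\ol Z)\le C\varepsilon_n$ if $\Lambda\le C/n$.
\end{proposition}

\begin{proof}
By Jensen's inequality, we may average \eqref{eq:diss} and replace $\cD(Z)$ by $\ol\cD$ on the right. Put
\[
\Theta:=\bigl(1+\cE(Z^-)+\cE(Z^+)\bigr)/S .
\]
Apply $|\log y|\le(y-1-\log y)+|y-1|$ with $y=M/M^\circ$, multiply by $M^\circ\ge1/R$, and integrate. This gives $\|\log M-\log M^\circ\|_1\le R(\cE(Z)+2)$. Also, $\|\delta U\|_2\le1+\cE(Z)$. Hence \eqref{eq:ha} implies
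\begin{equation}\label{eq:res}
|\ip{\ol{F^m}}\psi|+|\ip{\ol{F^u}}\psi|\le C\Theta\|\psi\|_\infty
\end{equation}
for every grid function $\psi$ whose slices have mean zero.

\medskip\noindent\textbf{Step 1: The HJB equation controls the cost.}
Let $w:=\ol{\delta W}\in\cW$ and $\psi:=w_h-\int w$. Define $\Psi_k:=\frac{2kh}{1+h}\psi$. The time weights have average one, so $\ip{w_h}\Psi=\|\psi\|_2^2$. They vanish at $k=0$, so $L^*\Psi=-\frac2{1+h}\psi+\nu\Delta_h\Psi$. Averaging the first identity in \eqref{eq:diff} and testing with $\Psi$, we get
\[
\|\psi\|_2^2=\ip{\ol{F^m}-F^m(Z^\circ)}\Psi+\frac2{1+h}\ip{\ol{\delta U}}\psi+\nu\ip{\ol{D_h\delta U}}{D_h\Psi}-\ip{\ol{\delta a}}\Psi .
\]
By \eqref{eq:bern}, the functions $\psi$, $\Psi$ and $\nu D_h\Psi$ have $L^2$ norm at most $C\kappa\|w\|_2$ and $L^\infty$ norm at most $C\kappa N^{d/2}\|w\|_2$. By \eqref{eq:cons}, $|\ip{F^m(Z^\circ)}\Psi|\le CN^{-\beta}\|w\|_2=C\kappa\eta\|w\|_2$. We bound the other terms by \eqref{eq:res} and \eqref{eq:diss}. Since $\|w\|_2\le C\|\psi\|_2$ by \eqref{eq:inj}, we conclude that
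\begin{equation}\label{eq:s1}
\|w\|_2\le C\kappa\bigl(\eta+\ol\cD^{1/2}+N^{d/2}(\ol\cD+\Theta)\bigr).
\end{equation}

\medskip\noindent\textbf{Step 2: The FP equation damps the approximation error.}
We claim that
\begin{equation}\label{eq:s2}
|\ip{\ol{\delta M}}b|\le C\bigl(\eta\,\ol\cD^{1/2}+\eta^2+N^{1-\beta}(\ol\cD+\Theta)\bigr).
\end{equation}
If $\nu N\le1$, then $\kappa\le2$, and this follows from \eqref{eq:diss} and \eqref{eq:jack}. Suppose that $\nu N>1$. Let $z$ solve $Lz=-b_h$, that is,
\[
(I-h\nu\Delta_h)z_k=z_{k+1}+hb_h,\qquad z_{K+1}=0 .
\]
The slices of $z$ have mean zero, because $\int b=0$. The operator $(I-h\nu\Delta_h)^{-1}$ does not increase the maximum norm and commutes with $D_h$. Hence \eqref{eq:jack} gives $\|z\|_\infty\le CN^{-\beta}$ and $\|D_hz\|_\infty\le CN^{1-\beta}$.

Let $\tilde z$ be the multilinear interpolant of $z$ in $x$, so that $\|z-\tilde z\|_2\le Ch\|D_hz\|_2$ and $\|D\tilde z\|_2\le C\|D_hz\|_2$. Since $b\perp\mathcal V_N$ and $h\le1/N$,
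\[
\nu\|D_hz\|_2^2\le-\ip{Lz}z=\ip bz=\ip b{z-P_N\tilde z}\le CN^{-\beta-1}\|D_hz\|_2 .
\]
Thus $\|D_hz\|_2\le CN^{-\beta}/(\nu N)\le C\eta$. The second identity in \eqref{eq:diff} gives
\[
\ip{\ol{\delta M}}b=-\ip{L^*\ol{\delta M}}z=\ip{\ol{F^u}}z-\ip{\rho^u}z-\ip{\ol{\delta j}}{D_hz}.
\]
We bound the first term by \eqref{eq:res} and the third by \eqref{eq:diss}. The second is at most $ChN^{-\beta}\le C\eta^2$, by \eqref{eq:small}. This proves \eqref{eq:s2}.

\medskip\noindent\textbf{Step 3: Closing the estimate.}
The slices of $\delta M$ have mean zero, so \eqref{eq:cons} gives
\[
\ip{F(Z^\circ)}{\ol{\delta Z}}=-\ip{\ol{\delta M}}b+\ip{\ol{\delta M}}{e+\rho^m}+\ip{\ol{\delta U}}{\rho^u}+\ip{F^w(Z^\circ)}w .
\]
The functions $e+\rho^m$ and $\rho^u$ have $L^2$ norm at most $C\eta$ and $L^\infty$ norm at most $CN^{d/2}\eta$. We use \eqref{eq:s2} for the first term, \eqref{eq:diss} for the next two, and \eqref{eq:s1} with $\|F^w(Z^\circ)\|_2\le C\eta/\kappa$ for the last. This yields
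\[
|\ip{F(Z^\circ)}{\ol{\delta Z}}|\le C\bigl(\eta\,\ol\cD^{1/2}+\eta^2\bigr)+C\bigl(N^{1-\beta}+N^{d/2-\beta}\bigr)(\ol\cD+\Theta)\le C\eta^2+\tfrac14(\ol\cD+\Theta)
\]
for $n\ge n_0$, because $\beta>\max\{1,d/2\}$. Now $\ip{F(Z)}{\delta Z}=\cD(Z)+\ip{F(Z^\circ)}{\delta Z}$, so \eqref{eq:hb} gives
\[
\frac{\cE(Z^+)}S+\frac12\ol\cD\le\Lambda+C\eta^2+\frac14(\ol\cD+\Theta).
\]
Since $\Theta\le\Lambda+\cE(Z^+)/S$, we obtain the first bound in \eqref{eq:master}, and also $\Theta\le C(\eta^2+\Lambda)$.

By Lemma~\ref{lem:cons} and \eqref{eq:diss} with $\psi=1$,
\[
\Err(\ol Z)\le\|w\|_2+CN^{-\beta}+C\bigl(\ol\cD^{1/2}+\ol\cD\bigr).
\]
Inserting \eqref{eq:s1} and using $N^{d/2}\eta\le1$ gives the second bound. If $\Lambda\le C/n$, then $\Lambda\le C\eta^2$ by \eqref{eq:small}, and so $\Err(\ol Z)\le C\kappa\eta=CN^{-\beta}\le C\varepsilon_n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
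We work on the event of Lemma~\ref{lem:noise}.

\medskip\noindent\textbf{Step 1: Averages of the flow.}
Let the bar denote the average of $Z(s)$ over $0\le s\le S$, and take $Z^-=Z(0)$, $Z^+=Z(S)$ and $\Gamma=0$. Integrating \eqref{eq:flow} gives \eqref{eq:ha}, and integrating \eqref{eq:breg} gives \eqref{eq:hb}. Since
\[
\cE(Z(0))\le C\bigl(1+\|\log M(0)\|_1+\|U(0)\|_2^2+\|W(0)\|_2^2\bigr),
\]
Proposition~\ref{prop:master} proves (iii).

\medskip\noindent\textbf{Step 2: Existence of a rest point.}
In this step, bounds may depend on $h$ and $Z(0)$, but not on $S\ge1$. By \eqref{eq:master}, $\ol\cD$ and $\ol W$ are bounded. By \eqref{eq:diss}, so are $\ol U$, $\ol{|a|}$ and $\ol{|D_hU|}$ on each cell. Assumption~\ref{ass:H} makes $H$ decreasing in $m$ and convex in $p$. As $M\le h^{-d}$,
\[
h\log M=a+H(x,D_hU,M)\ge a+H(x,D_hU,h^{-d})\ge a-C_h(1+|D_hU|).
\]
Hence $\log\ol M\ge\ol{\log M}$ is bounded below. The averages $\ol Z$ therefore stay in a compact subset of $\cZ$, and have a limit point $Z^\dagger\in\cZ$ as $S\to\infty$. For any $Z'\in\cZ$, \eqref{eq:mono} and \eqref{eq:breg} give
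\[
\ip{F(Z')}{\ol Z-Z'}\le\ol{\ip{F(Z)}{Z-Z'}}\le\cE(Z',Z(0))/S .
\]
Thus $\ip{F(Z')}{Z^\dagger-Z'}\le0$. Following Minty's argument, take $Z'=Z^\dagger\pm\epsilon\,\Xi$ with $\Xi$ tangent to $\cZ$, and let $\epsilon\to0$. We find $\ip{F(Z^\dagger)}\Xi=0$. So $F^w(Z^\dagger)=0$, and the slices of $F^m(Z^\dagger)$ and $F^u(Z^\dagger)$ are constant. Those of $F^u(Z^\dagger)$ have mean zero and hence vanish. Therefore $Z^\dagger$ is a rest point.

\medskip\noindent\textbf{Step 3: Convergence of every trajectory.}
Along any trajectory,
\[
\frac d{ds}\cE(Z^\dagger,Z(s))=-\ip{F(Z(s))-F(Z^\dagger)}{Z(s)-Z^\dagger}\le0,
\]
so the trajectory stays in a compact subset of $\cZ$. By LaSalle's invariance principle, its limit set consists of trajectories along which this derivative vanishes. On such a trajectory, $M\equiv M^\dagger$ and $U\equiv U^\dagger$ by Proposition~\ref{prop:mono}. Then $\dot M=0$, so $F^m_k(Z)-F^m_k(Z^\dagger)=(W-W^\dagger)_h$ is constant in $x$. By \eqref{eq:inj}, $W=W^\dagger$. Thus every trajectory converges to $Z^\dagger$, and in particular there is no other rest point. This proves (i). Applying (iii) to the constant trajectory $Z^\dagger$ proves (ii).
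\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:explicit}]
Write $\cE_i=\cE(Z^i)$, $\cD_i=\cD(Z^i)$ and $F_i=F(Z^i)$. All iterates lie in $\cZ$, and $\cE_0\le C$.

\medskip\noindent\textbf{Step 1: One step of the iteration.}
By \eqref{eq:diss}, the $L^1$ norms of $\delta M$, $\delta U$, $\delta a$ and $\delta j$ are at most $C(1+\cD)$. Also $\|\delta W\|_2\le1+\cE$, and $|F(Z^\circ)|\le C/h$ by \eqref{eq:cons}. The operators $L$, $L^*$ and $\div_h$ have norm at most $Ch^{-2}$ on $L^1$, and $\|z\|_\infty\le h^{-d-1}\|z\|_1$ for grid functions. Hence \eqref{eq:diff} gives
\begin{equation}\label{eq:Fb}
1+|F_i|\le Ch^{-d-3}(1+\cD_i+\cE_i).
\end{equation}
Hoeffding's lemma states that $\log\int M_ke^{-\tau f}\le-\tau\int M_kf+\tau^2\|f\|_\infty^2/2$. Apply it on each slice and expand the squares in $\cE$. Using $\tau_i|F_i|\le h^{d+7}$ and \eqref{eq:Fb}, we obtain
\begin{equation}\label{eq:step}
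\cE_{i+1}-\cE_i+\tau_i\ip{F_i}{Z^i-Z^\circ}\le\tfrac12\tau_i^2|F_i|^2\le Ch^4\tau_i(1+\cD_i+\cE_i).
\end{equation}

\medskip\noindent\textbf{Step 2: Summation.}
Let $J'\ge1$ be finite with $J'\le J$, and put $S':=\sum_{i<J'}\tau_i\le n+1$. Average $Z^0,\dots,Z^{J'-1}$ with weights $\tau_i/S'$, and take $Z^-=Z^0$ and $Z^+=Z^{J'}$. Then \eqref{eq:iter} gives \eqref{eq:ha}. Since $h^4\le n^{-2}$, summing \eqref{eq:step} gives \eqref{eq:hb} for $n\ge n_0$, with
\[
\Gamma=\frac Cn\Bigl(1+\max_{i<J'}\cE_i\Bigr).
\]
By \eqref{eq:master} and $\eta\le1$, there is a constant $C_1\ge\cE_0$ such that
\[
\cE_{J'}+\sum_{i<J'}\tau_i\cD_i\le C_1n+\frac{C_1}n\max_{i<J'}\cE_i .
\]
For $n\ge2C_1$, induction on $J'$ shows that the left side is at most $2C_1n$. In particular, $\Gamma\le C$. By the definition of $\tau_i$ and \eqref{eq:Fb},
\[
J'h^{d+7}=\sum_{i<J'}\tau_i(1+|F_i|)\le Ch^{-d-3}n^2 .
\]
Hence $J'\le Cn^{d+7}$, so the iteration stops within this number of steps. For $J'=J$ we have $\Lambda\le C/n$, and Proposition~\ref{prop:master} gives the error bound.
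\end{proof}

\subsection*{Estimates for the lower bounds}
We now work under Assumptions~\ref{ass:H} and~\ref{ass:ref}. Put $q:=\lfloor(d+11)/2\rfloor$, so that $H^{q-1/2}(\T)\subset C^4(\T)$ and $\beta\ge q+1$. Define
\[
\sH^r:=L^2(0,1;H^r(\T)),\qquad\mathsf X:=\sH^q\cap C([0,1];H^{q-1/2}(\T)).
\]
Let $A_0$ be $A_h$ with $h=0$, let $\zeta^0:=(m^0,Du^0)$, and let $B(x,t)$ be the Jacobian of $A_0(x,\cdot)$ at $\zeta^0(x,t)$. Then $By\cdot y\ge c|y|^2$, and $B(\cdot,t)$ is bounded in $C^{q+d+1}$.

We call a pair $\zeta=(\mu,p)$, $\alpha=(a,j)$ \emph{compatible} if $p=Dv$ and
\begin{equation}\label{eq:comp}
\partial_tv+\nu\Delta v+a=0,\quad v(\cdot,1)=0,\qquad\partial_t\mu-\nu\Delta\mu-\div j=0,\quad\mu(\cdot,0)=0 .
\end{equation}
These equations are understood as ODEs for each spatial Fourier mode $\bk\in2\pi\mathbb Z^d$.

\begin{lemma}[Linear estimates uniform in the viscosity]\label{lem:linear}
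Let $-1\le r\le q$. For each $G\in\sH^r$, there is a unique $\zeta=:\cS G\in\sH^r$ such that $(\zeta,B\zeta+G)$ is compatible. Uniformly in $\nu\in[0,1]$,
\[
\|\cS G\|_{\sH^r}\le C\|G\|_{\sH^r},\qquad\|\cS G\|_{\mathsf X}\le C\|G\|_{\sH^q}.
\]
\end{lemma}

\begin{proof}
For each mode of a compatible pair, $\frac d{dt}(\hat\mu\,\ol{\hat v})=-\hat\mu\,\ol{\hat a}-\hat j\cdot\ol{\hat p}$, where the bar now means complex conjugation. The endpoint conditions give
\begin{equation}\label{eq:orth}
\operatorname{Re}\int_0^1\hat\alpha\cdot\ol{\hat\zeta}\,dt=0 .
\end{equation}
Fix $\lambda>0$ and consider first the relation $\alpha=\lambda\zeta+G$. For each mode, \eqref{eq:comp} is a linear two-point boundary value problem for $(\hat\mu,\hat v)$. If $\hat G=0$, then \eqref{eq:orth} gives $\hat\zeta=0$, hence $\hat a=0$ and $\hat v=0$. By the Fredholm alternative, the problem is uniquely solvable for every $\hat G$. By \eqref{eq:orth}, $\lambda\|\hat\zeta\|_{L^2(0,1)}\le\|\hat G\|_{L^2(0,1)}$. We write $\zeta=\cS_\lambda G$.

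The problem in the lemma is now $\zeta=\cS_\lambda((B-\lambda)\zeta+G)$. Since $|(B-\lambda)y|^2\le(\lambda^2-2c\lambda+C)|y|^2$, we can fix $\lambda$ and $c'>0$ so that the operator norm of $B-\lambda$ is everywhere at most $\lambda-c'$. Give $\sH^r$ the equivalent norm with Fourier weight $\varpi(\bk):=(1+\epsilon|\bk|)^r$, where $0<\epsilon\le1$. In this norm, $\|\cS_\lambda\|\le1/\lambda$. Moreover,
\[
|\varpi(\bk)/\varpi(\bk')-1|\le(1+\epsilon|\bk-\bk'|)^q-1\le C\epsilon(1+|\bk-\bk'|)^q .
\]
By Young's convolution inequality, multiplication by $B-\lambda$ therefore has norm at most
\[
\lambda-c'+C\epsilon\sup_t\sum_{\bk}(1+|\bk|)^q|\hat B(\bk,t)|\le\lambda-c'/2
\]
for a fixed small $\epsilon$. The contraction principle gives existence, uniqueness and the first estimate. Finally, \eqref{eq:comp} gives
\[
\sup_t|\hat\mu|^2\le2|\bk|\int_0^1|\hat j||\hat\mu|\,dt,\qquad\sup_t|\hat p|^2\le2|\bk|\int_0^1|\hat a||\hat p|\,dt .
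\]
Summing with the weight $(1+|\bk|)^{2q-1}$ proves the second estimate.
\end{proof}

Fix a closed ball $\mathbb B\subset\T$ and a nonzero $\varphi\in C_c^\infty(\R^d)$ supported in the unit ball. For any large integer $N$, choose $P\asymp N^d$ disjoint balls of radius $2/N$ in $\mathbb B$, with centers $x_l$. For $\theta\in\{0,1\}^P$ and $0<\gamma\le1$, set
\[
w_\theta(x):=\gamma N^{-\beta}\sum_{l=1}^P\theta_l\,(\Delta\varphi)(N(x-x_l)),\qquad V_\theta:=V_0+w_\theta .
\]
The function $w_\theta$ is the Laplacian of a function bounded by $C\gamma N^{-\beta-2}$. Scaling and interpolation give
\begin{equation}\label{eq:w}
\int w_\theta=0,\qquad\|w_\theta\|_{C^\beta}\le C\gamma,\qquad\|w_\theta\|_{H^r}\le C\gamma N^{r-\beta}\quad(-2\le r\le q).
\end{equation}
By the Varshamov--Gilbert bound \cite[Lemma~2.9]{Ts}, there is a set $\mathcal I\subset\{0,1\}^P$, containing $0$ and at least $2^{P/8}$ other elements, whose pairwise Hamming distances are at least $P/8$. Hence
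\begin{equation}\label{eq:sep}
\|V_\theta-V_{\theta'}\|_2\ge c\gamma N^{-\beta}\qquad\text{for distinct }\theta,\theta'\in\mathcal I .
\end{equation}

\begin{lemma}[Response to an oscillating cost]\label{lem:pert}
There are $\gamma_0>0$ and $N_0$, independent of $\nu$, such that $V_\theta\in\cC(R)$ whenever $\gamma\le\gamma_0$ and $N\ge N_0$. The corresponding density satisfies
\[
\|m_\theta-m^0\|_2\le C\gamma N^{-\beta}(1+\nu N)^{-2}.
\]
\end{lemma}

\begin{proof}
Write $w=w_\theta$ and $\cN(\zeta):=A_0(x,\zeta^0+\zeta)-A_0(x,\zeta^0)-B\zeta$.

\medskip\noindent\textbf{Step 1: The perturbed equilibrium.}
The pair $(m^0+\mu,u^0+v)$ solves \eqref{eq:mfg} with cost $V_\theta$ exactly when $\zeta=(\mu,Dv)$ is compatible with $\alpha=B\zeta+\cN(\zeta)+(w,0)$. Equivalently,
\begin{equation}\label{eq:fix}
\zeta=\cS\bigl(\cN(\zeta)+(w,0)\bigr).
\end{equation}
The remainder $\cN$ vanishes to second order at zero. We apply Moser's product estimate $\|fg\|_{H^q}\le C(\|f\|_\infty\|g\|_{H^q}+\|g\|_\infty\|f\|_{H^q})$ and the corresponding composition estimate \cite[Ch.~13, \S3]{Ta} at each time. For small $\zeta,\zeta'\in\mathsf X$, this gives
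\[
\|\cN(\zeta)-\cN(\zeta')\|_{\sH^q}\le C(\|\zeta\|_{\mathsf X}+\|\zeta'\|_{\mathsf X})\|\zeta-\zeta'\|_{\mathsf X}.
\]
By \eqref{eq:w}, $\|w\|_{H^q}\le C/N$. Lemma~\ref{lem:linear} and the contraction principle give a solution of \eqref{eq:fix} with $\|\zeta\|_{\mathsf X}\le C/N$.

Thus $\zeta$ and $\alpha$ are $O(1/N)$ in $C([0,1];C^4)$, and the mean of $v$ is $O(1/N)$ by \eqref{eq:comp}. The same equations show that $\partial_tv$ is $O(1/N)$ in $C([0,1];C^3)$ and that $\partial_t\mu$ is $O(1/N)$ in $C([0,1];C^2)$. Hence $\partial_t\alpha$ is $O(1/N)$ in $C([0,1];C^1)$. Differentiating \eqref{eq:comp} in time shows that $\partial_t^2v$ and $\partial_t^2\mu$ are $O(1/N)$ as well. Since $V_0\in\cC(R/2)$, we conclude that $V_\theta\in\cC(R)$ for small $\gamma$ and large $N$. We also record that
\begin{equation}\label{eq:Nb}
\|\cN(\zeta)\|_2\le C\|\zeta\|_\infty\|\zeta\|_2\le CN^{-1}\|\zeta\|_2 .
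\end{equation}

\medskip\noindent\textbf{Step 2: The size of the response.}
By \eqref{eq:fix} and \eqref{eq:Nb}, $\|\zeta\|_2\le C\|w\|_2\le C\gamma N^{-\beta}$ for large $N$. This suffices if $\nu N\le1$. Suppose that $\nu N>1$. Let $z$ solve $\partial_tz+\nu\Delta z+w=0$ with $z(\cdot,1)=0$, and put $\zeta_1:=(0,Dz)$. Since $|\hat z|\le|\hat w|/(\nu|\bk|^2)$ for $\bk\ne0$, \eqref{eq:w} gives
\[
\|\zeta_1\|_{\sH^r}\le C\gamma\nu^{-1}N^{r-1-\beta},\qquad r=0,-1 .
\]
The pair $(\zeta_1,(w,0))$ is compatible. Subtracting it from $(\zeta,\alpha)$, we obtain
\[
\zeta=\zeta_1+\cS\bigl(B\zeta_1+\cN(\zeta)\bigr).
\]
Lemma~\ref{lem:linear} with $r=0$ and \eqref{eq:Nb} give $\|\zeta\|_2\le C\gamma\nu^{-1}N^{-1-\beta}$, and then $\|\cN(\zeta)\|_2\le C\gamma\nu^{-1}N^{-2-\beta}$. The same lemma with $r=-1$ now gives $\|\zeta\|_{\sH^{-1}}\le C\gamma\nu^{-1}N^{-2-\beta}$. The flux $j$ consists of the last $d$ components of $B\zeta+\cN(\zeta)$, so it obeys the same bound in $\sH^{-1}$. Finally, the equation for $\mu$ gives $\hat\mu=0$ for $\bk=0$, and $\|\hat\mu\|_{L^2(0,1)}\le\|\hat j\|_{L^2(0,1)}/(\nu|\bk|)$ otherwise. Hence $\|\mu\|_2\le C\gamma N^{-\beta}(\nu N)^{-2}$.
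\end{proof}

If $\mathbb B\cap\omega_V=\emptyset$, the observations of $V$ have the same law for all $\theta$. Since the noise is Gaussian, the Kullback--Leibler divergence between two laws of the data is then
\begin{equation}\label{eq:KL}
\mathrm{KL}(\mathbb P_{V_\theta},\mathbb P_{V_{\theta'}})=\frac n{2\sigma^2|\omega_m|}\int_{\omega_m\times(0,1)}|m_\theta-m_{\theta'}|^2 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Choose $\mathbb B$ disjoint from $\omega_V$, and take $N$ as in \eqref{eq:N}. Let $Y:=|\mathcal I|-1$, so that $\log Y\ge cN^d$. By \eqref{eq:KL}, Lemma~\ref{lem:pert} and \eqref{eq:N},
\[
\mathrm{KL}(\mathbb P_{V_\theta},\mathbb P_{V_0})\le Cn\gamma^2N^{-2\beta}\kappa^{-4}\le C\gamma^2N^d\le\tfrac1{16}\log Y
\]
for a fixed small $\gamma$. We now use \cite[Theorem~2.5]{Ts}. Given $Y+1$ parameters at pairwise distance at least $2\varrho$ that satisfy this bound on the divergences, it states that every estimator errs by at least $\varrho$, under one of the parameters, with probability at least
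\[
\frac{\sqrt Y}{1+\sqrt Y}\Bigl(\frac78-\frac1{\sqrt{8\log Y}}\Bigr).
\]
This exceeds $1/2$ for $n\ge n_0$. By \eqref{eq:sep} and \eqref{eq:N}, we may take $\varrho=c\,\varepsilon_n$. Finally, $\|w_\theta\|_\infty\le CN^{-\beta}\le C\varepsilon_n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hole}]
Choose $\mathbb B$ disjoint from the closure of $\omega_m\cup\omega_V$, and take $\gamma=\gamma_0$. In this proof, constants may depend on $\nu$ and on all derivatives of $(m^0,u^0)$, but not on $N$ or $\theta$.

\medskip\noindent\textbf{Step 1: Smoothness away from the perturbation.}
The equilibria $(m_\theta,u_\theta)$ satisfy \eqref{eq:class}. Outside $\mathbb B$, they solve \eqref{eq:mfg} with the fixed smooth data $V_0,m_0,u_T$. Suppose that they are uniformly bounded in the parabolic H\"older space of noninteger order $\ell>3$ on compact subsets of $(\T\setminus\mathbb B)\times[0,1]$. By \eqref{eq:class}, this holds for $\ell=7/2$. Then $V_0-H(x,Du_\theta,m_\theta)$ is bounded in the space of order $\ell-1$. The local Schauder estimate for the heat equation gains two orders, up to the time at which smooth data are prescribed \cite[Ch.~IV, \S10]{LSU}. It therefore bounds $u_\theta$ in order $\ell+1$. Then $\div(m_\theta D_pH)$ is bounded in order $\ell-1$, and the same estimate bounds $m_\theta$ in order $\ell+1$.

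Let $\chi$ be a smooth cutoff that equals one on $\omega_m$ and vanishes near $\mathbb B$. By induction, $\|\chi m_\theta\|_{C^r(\T\times[0,1])}\le C_r$ for every integer $r$.

\medskip\noindent\textbf{Step 2: Two costs with almost the same data.}
A bounded subset of $C^r(\T\times[0,1])$ can be covered by $\exp(C_r\varrho^{-(d+1)/r})$ balls of radius $\varrho\le1$ in the maximum norm \cite{KT}. For $\varrho=C_r'N^{-rd/(d+1)}$ with $C_r'$ large, this number is less than $|\mathcal I|$. Hence there are distinct $\theta,\theta'\in\mathcal I$ with $|m_\theta-m_{\theta'}|\le2\varrho$ on $\omega_m\times(0,1)$.

Take $N=\lceil n^{\epsilon/(2\beta)}\rceil$, and fix $r$ so large that $n\varrho^2\to0$. By \eqref{eq:KL} and Pinsker's inequality, the total variation distance between $\mathbb P_{V_\theta}$ and $\mathbb P_{V_{\theta'}}$ tends to zero. By \eqref{eq:sep}, $\|V_\theta-V_{\theta'}\|_2\ge2n^{-\epsilon}$ for large $n$. The events $\{\|\widehat V-V_\theta\|_2<n^{-\epsilon}\}$ and $\{\|\widehat V-V_{\theta'}\|_2<n^{-\epsilon}\}$ are then disjoint. Their probabilities under the respective laws sum to at most $1+o(1)$, uniformly in $\widehat V$. This proves the theorem.
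\end{proof}

\end{document}
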